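\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\xc}{xc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Lower bounds for polyhedral extended formulations that approximate clique inequalities and the Gomory closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stable set problem and its \emph{clique inequalities} on at most $k$ vertices. In an $n$-vertex graph, these are implied by $\lceil\log k\rceil$ rounds of Gomory cuts, and by a semidefinite program of order $n+1$. We ask how well a small linear program can enforce them.

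Our main result is that, for suitable $k$-colorable graphs, every polyhedral relaxation of extension complexity $n^s$ violates a clique inequality by a factor $\Omega(k/s^2)$. Consequently, an $\alpha$-approximation of the $t$-th Gomory closure of a packing polytope can require extension complexity $n^{\Omega(\sqrt{2^t/\alpha})}$. The doubly exponential dependence on $t$ in the formulation of Eisenbrand, Fiorini, Rohwedder and Wei (2026) is therefore unavoidable, for every constant approximation factor.

We also determine the size of clique--stable set separators in terms of the clique size. In the worst case, $n^{\Theta(\sqrt k)}$ sets are necessary and sufficient to separate the cliques of size at most $k$ from the stable sets. This holds up to $k=(\log n)^{2-o(1)}$, which is essentially where Yannakakis' bound $n^{O(\log n)}$ takes over.
\end{abstract}

\section{Introduction}\label{sec:introduction}

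The \emph{stable set problem} on a graph $G$ with vertex set $[n]$ is the packing problem
\[
  \max\{c^\intercal x : x_u+x_v\le1 \text{ for all edges } uv,\ x\in\{0,1\}^n\}.
\]
We write $P\subseteq[0,1]^n$ for its linear relaxation and $P_I$ for the convex hull of its solutions. Every clique $K$ gives a valid inequality $x(K):=\sum_{v\in K}x_v\le1$ for $P_I$. The polytope $P$ violates it by a factor $|K|/2$.

Cutting planes repair this quickly. The \emph{Gomory closure} of a polytope is obtained by adding the cut $c^\intercal x\le\lfloor\delta\rfloor$ for each valid inequality $c^\intercal x\le\delta$ with $c\in\Z^n$~\cite{Chv73}. Let $P^{(t)}$ be the result of $t$ such rounds. It is classical that
\begin{equation}\label{eq:rank}
  x(K)\le1 \text{ is valid for } P^{(t)} \text{ whenever } K \text{ is a clique with } |K|\le2^t+1.
\end{equation}
Indeed, if $j<|K|\le2j-1$, then averaging the inequalities of the $j$-element subsets of $K$ gives $x(K)\le|K|/j<2$, and the next round gives $x(K)\le1$.

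The \emph{extension complexity} $\xc(Q)$ of a polyhedron $Q$ is the least $N$ such that $Q$ is an affine image of an affine slice of $\R^N_{\ge0}$. A \emph{relaxation} is a convex set $Q\supseteq P_I$. It is an \emph{$\alpha$-approximation} of $P^{(t)}$ if moreover $Q\subseteq\alpha P^{(t)}$. The cliques of size at most $k$ can be handled by listing their $O(n^k)$ inequalities. Yannakakis~\cite{Yan91} found a relaxation of extension complexity $n^{O(\log n)}$ that satisfies all clique inequalities, and the theta body~\cite{GLS86} does the same with one semidefinite constraint of order $n+1$.

Both kinds of formulation have been developed for the Gomory closure of an arbitrary packing polytope with $m$ rows and $n$ columns. Mastrolilli~\cite{Mas20} gave a semidefinite $(1+\eps)$-approximation of $P^{(t)}$ of size $(mn)^{O(t/\eps)}$. Eisenbrand, Fiorini, Rohwedder and Wei~\cite{EFRW26} recently gave a polyhedral one, of extension complexity
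\begin{equation}\label{eq:efrw}
  (mn)^{O(2^t/\eps\,\cdot\,\log(1/\eps))}.
\end{equation}
The dependence on $\eps$ is nearly optimal by a theorem of Sinha~\cite{Sin18}. In $t$, however, the two exponents are exponentially far apart. One could hope to replace $2^t$ by $t$. For cliques this would mean size $n^{O(\log k)}$, which interpolates naturally between $P$ and Yannakakis' formulation.

\paragraph*{Our contributions.}
We show that this is impossible, even with a very generous approximation factor. Our \emph{main result} says that a linear program of size $n^s$ may improve on $P$ by a factor of only $O(s^2)$. Logarithms are binary, and all implied constants are absolute.

\begin{theorem}\label{thm:main}
There are constants $c_0,C_0>0$ such that the following holds for all integers $k\ge2$, $s\ge1$ and $n$ with $\log n\ge C_0k^4$. There is a $k$-colorable graph on $n$ vertices for which every polyhedral relaxation $Q$ with $\xc(Q)\le n^s$ contains a point $x$ with
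\[
  x(K)\ge c_0\,\frac{k}{s^2}\qquad\text{for some clique }K.
\]
\end{theorem}

In particular, linear programs of polynomial size cannot enforce the clique inequalities of all graphs within any constant factor, or even within a factor $o((\log n)^{1/4})$. For the Gomory closure we obtain the following.

\begin{theorem}\label{thm:gomory}
Let $t\in\Z_{\ge1}$, $1\le\alpha<c_02^t$ and $\log n\ge C_016^t$. There is a graph on $n$ vertices for which every polyhedral $\alpha$-approximation of $P^{(t)}$ has extension complexity
\[
  n^{\Omega(\sqrt{2^t/\alpha})}.
\]
\end{theorem}

Together with~\eqref{eq:efrw}, this shows that for every fixed $\alpha>1$ the best exponent for linear formulations is $2^{\Theta(t)}$, while for semidefinite formulations it is $O(t)$. The exponent stays exponential in $t$ even for $\alpha=2^{0.99t}$, although $P$ itself is a $2^t$-approximation~\cite{EFRW26}.

\paragraph*{Communication complexity.}
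In Yannakakis' \emph{clique versus stable set} problem, Alice has a clique, Bob has a stable set, and they must decide whether the two are disjoint. Call a family $\mathcal F$ of vertex sets a \emph{$k$-separator} if, for every clique $K$ with $|K|\le k$ and every stable set $I$ disjoint from $K$, some member of $\mathcal F$ contains $K$ and avoids $I$. The logarithm of the least size of a $k$-separator is the nondeterministic communication needed to certify disjointness. We determine it in the worst case.

\begin{theorem}\label{thm:separator}
Let $k\ge2$. Every graph on $n$ vertices has a $k$-separator of size at most $2(n+1)^{\lceil\sqrt k\rceil}$. Conversely, there is a constant $C_1$ such that, whenever $\log n\ge C_1\sqrt k\log^2k$, some $k$-colorable graph on $n$ vertices has only $k$-separators of size $n^{\Omega(\sqrt k)}$.
\end{theorem}

The lower bound applies for $k$ up to order $\log^2n/(\log\log n)^4$. It cannot apply beyond order $\log^2n$, because Yannakakis' protocol always gives a separator of size $n^{O(\log n)}$.

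\paragraph*{On further improvements.}
We do not determine the exact exponent for extended formulations. Listing the cliques of size at most $s$ gives the factor $k/s$, compared with $k/s^2$ in Theorem~\ref{thm:main}. Likewise, the exponent for the Gomory closure lies between $2^{t/2}$ and $2^t$. The upper bound in Theorem~\ref{thm:separator} shows that the square root is the limit of rectangle covering arguments for the clique inequalities.

\paragraph*{Other related work.}
G\"o\"os~\cite{Goo15} proved the first superpolynomial lower bound for clique--stable set separators; see~\cite{BLT14} for background. Balodis et al.~\cite{BBGJK21} made the bound nearly optimal, and Pabbaraju~\cite{Pab26} reached $n^{\Omega(\log n)}$. Deterministic and randomized protocols are treated in~\cite{GPW18,GJPW18}, and the consequences for approximate formulations are discussed in~\cite[Section~4]{EFRW26}. Bazzi et al.~\cite{BFPS15} ruled out polynomial-size constant-factor approximations of $P_I$ itself.

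The clique lower bounds just mentioned come from lifting unambiguous DNFs, and they need large cliques. A DNF with $k$ terms produces cliques of size $k$. If it is unambiguous and has width $w$, then counting conflicting pairs of terms gives a variable that occurs with each sign in at least $(k-1)/(2w)$ terms. Hence it has a decision tree of depth $O(w\log k)$, and the usual lifting cannot give more than $n^{O(\log k)}$. We replace DNFs by \emph{token games}, in which exponentially many terms are represented by a single vertex of the clique.

Several of our tools are adapted from earlier work. The approximation of rectangles by nonnegative combinations of conjunctions, and the partition into dense pieces, are due to G\"o\"os et al.~\cite{GLMWZ16,GPW20}; see also~\cite{CLRS16,KMR17}. We prove the version that we need, in which the two inputs are strongly correlated. Pointers were used for separations in~\cite{GPW18}. A winner who must beat every opponent appears in the sink function of~\cite{CMS20}. Lemma~\ref{lem:contest} uses dual codes in the manner of combiners for oblivious transfer~\cite{HIKN08,GIMS15}.

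\subsubsection*{Warm up: Separating small cliques.}
We begin with the upper bound in Theorem~\ref{thm:separator}, which explains the square root. Let $r:=\lceil\sqrt k\rceil$. For each set $R$ of at most $r$ vertices, put two sets into $\mathcal F$:
\[
  R\cup\{v: v\text{ is adjacent to every vertex of }R\}
  \qquad\text{and}\qquad
  \{v: v\text{ has a neighbor in }R\}.
\]
Then $|\mathcal F|\le2(n+1)^r$. Given disjoint $K$ and $I$, split $K$ into at most $r$ parts of size at most $r$. If some part $R$ has no common neighbor in $I$, then the first set for $R$ contains $K$ and avoids $I$. Otherwise, choose a common neighbor in $I$ for each part, and let $R\subseteq I$ consist of these vertices. The second set for $R$ contains $K$, and it avoids $I$ because $I$ is stable.

A hard instance must resist both kinds of set. So every group of about $\sqrt k$ vertices of $K$ should have a common neighbor in $I$, but few vertices of $I$ should not suffice to dominate $K$. In our constructions, the vertices of $K$ are players, each with the resources to beat about $\sqrt k$ opponents of her choice.

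\section{Graphs from token games}\label{sec:lifting}

A \emph{token game} of \emph{width} $w$ has the following data.
\begin{itemize}
\item There are $k$ players and a finite set $V$ of variables with values in a finite $\F_2$-vector space $\Sigma$. Player $i$ \emph{sees} a subset $V_i\subseteq V$ with $|V_i|\le w$.
\item Player $i$ owns a set $\Theta_i$ of $w$ \emph{tokens}. These sets are disjoint, and $\Theta$ is their union. There is a finite set $\Gamma$ of at least $kw$ \emph{cells}.
\item A \emph{view} of player $i$ consists of an element of $\Sigma^{V_i}$ and an injective map $\Theta_i\to\Gamma$. Some views are declared \emph{winning}.
\end{itemize}
A \emph{configuration} is a pair $\xi=(y,z)$, where $y\in\Sigma^V$ and $z:\Theta\to\Gamma$ is injective. It gives each player a view by restriction. We require that \emph{at most one player wins in each configuration}.

A \emph{condition} is a statement of the form ``$y_v=\sigma$'', ``$z(\theta)=c$'' or ``cell $c$ is empty''. A \emph{cube} $\gamma$ is a set of conditions that hold together in some configuration. We write $\xi\models\gamma$ if they all hold in $\xi$. This section turns a game into a graph whose rectangles are described by small cubes.

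Fix a game. Put $L:=|V|+|\Gamma|$ and $\eta:=L^{-3}$, and assume that
\begin{equation}\label{eq:large}
  L\ge2^{10}\qquad\text{and}\qquad\log n\ge200\,w\log(L|\Sigma|).
\end{equation}
Let $q$ be the largest power of two with $q^{9w}\le n$. Then $q\ge(L|\Sigma|)^{20}\ge2^{200}$ and $n\le q^{10w}$. Fix a surjective $\F_2$-linear map $\pi:\F_q^2\to\Sigma$.

A \emph{point} is a pair $p=(p',p'')\in\F_q\times\F_q^2$, and a \emph{line} is a pair $\ell=(a,b)\in\F_q^2\times\F_q^2$. Their \emph{offset} is
\[
  d(\ell,p):=p''-p'a-b\in\F_q^2,
\]
and $p$ \emph{lies on} $\ell$ if the offset is zero. There are $q^3$ points and $q^4$ lines, and each line has $q$ points.

\paragraph*{The graph.}
A vertex \emph{of player $i$} assigns a line $\ell_v$ to each $v\in V_i$ and a line $\ell_\theta$ to each $\theta\in\Theta_i$. Vertices of the same player are nonadjacent. Vertices of two different players $i,j$ are adjacent if they assign the same line to each variable in $V_i\cap V_j$, and no token line of one shares a point with a token line of the other. This graph is $k$-colorable and has at most $kq^{8w}\le n$ vertices. Add isolated vertices to obtain a graph $G$ on exactly $n$ vertices.

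Alice's input $X$ assigns a line to every element of $V\cup\Theta$. It determines one vertex of each player, and $K_X$ denotes the set of these $k$ vertices. Bob's input $U$ assigns a point to every element of $V\cup\Gamma$. Let $I_U$ contain a vertex of player $i$ if there is a winning view $(y,z)$ of $i$ such that
\begin{equation}\label{eq:match}
  \pi(d(\ell_v,p_v))=y_v\ \text{ for all }v\in V_i,
  \qquad
  p_{z(\theta)}\text{ lies on }\ell_\theta\ \text{ for all }\theta\in\Theta_i.
\end{equation}

The entries of $X$ and $U$ are called \emph{coordinates}. Each input has at most $L$ of them. To each condition we attach a \emph{block} of coordinates and a set of \emph{admissible} values for this block:
\begin{center}
\begin{tabular}{lll}
condition & block & admissible if\\\hline
$y_v=\sigma$ & $(\ell_v,p_v)$ & $\pi(d(\ell_v,p_v))=\sigma$\\
$z(\theta)=c$ & $(\ell_\theta,p_c)$ & $d(\ell_\theta,p_c)=0$\\
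$c$ is empty & $p_c$ & always
\end{tabular}
\end{center}
The blocks of the conditions that hold in a configuration $\xi$ partition the coordinates. Let $\lambda_\xi$ be the distribution on pairs $(X,U)$ that gives these blocks independent, uniformly random admissible values. The offset is equidistributed when either argument is fixed, so each single coordinate is uniform under $\lambda_\xi$.

\begin{lemma}\label{lem:graph}
Every set $I_U$ is stable. Moreover, let $(X,U)\sim\lambda_\xi$.
\begin{enumerate}[(i)]
\item If some player wins in $\xi$, then $K_X\cap I_U\ne\emptyset$ with probability one.
\item If nobody wins in $\xi$, then with probability at least $1-\eta$ the set $K_X$ is a clique disjoint from $I_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $I_U$ contains two adjacent vertices, and take winning views for them as in~\eqref{eq:match}. By adjacency, these views agree on their common variables and use disjoint sets of cells. As $|\Gamma|\ge kw$, they extend to a configuration with two winners, a contradiction.

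For (i), the winner's view in $\xi$ satisfies~\eqref{eq:match}. For (ii), two distinct token lines are independent and uniform, so they share a point with probability at most $1/q$. For $c\ne z(\theta)$, the point $p_c$ lies on $\ell_\theta$ with probability $1/q^2$. With probability at least $1-2L^2/q\ge1-\eta$, none of these events occurs. Then $K_X$ is a clique, and the only views satisfying~\eqref{eq:match} for its vertices are the views in $\xi$.
\end{proof}

We need one spectral estimate. Norms and expectations in the next lemma refer to the uniform probability measures on lines and on points.

\begin{lemma}\label{lem:norm}
For nonempty $D\subseteq\F_q^2$, let $\Delta(\ell,p):=\frac{q^2}{|D|}\one[d(\ell,p)\in D]-1$. The operator $(\Delta\psi)(\ell):=\E_p[\Delta(\ell,p)\psi(p)]$ satisfies $\|\Delta\psi\|_2\le q^{-1/2}\|\psi\|_2$.
\end{lemma}

\begin{proof}
By averaging, we may assume that $D=\{d_0\}$. Then
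\[
  (\Delta\psi)(a,b)=\frac1q\sum_{p'\in\F_q}\psi(p',p'a+b+d_0)-\E\psi.
\]
For a random line, the $q$ vectors $p'a+b+d_0$ are uniform and pairwise independent. Hence $\Delta\psi$ has mean zero and variance at most $q^{-2}\sum_{p'}\E_{p''}[\psi(p',p'')^2]=\|\psi\|_2^2/q$.
\end{proof}

A \emph{rectangle} is a product of a set of inputs of Alice and a set of inputs of Bob. The following is the main lemma of this section.

\begin{lemma}\label{lem:lifting}
Let $s\in\Z_{\ge1}$ and $h:=100sw$. For every rectangle $R$ there is a function $g(\xi)=\sum_{|\gamma|\le h}g_\gamma\one[\xi\models\gamma]$, with all $g_\gamma\ge0$, such that every configuration $\xi$ satisfies
\[
  (1-\eta)\,g(\xi)\le\lambda_\xi(R)\le(1+\eta)\,g(\xi)+\eta\,n^{-s}.
\]
\end{lemma}

\begin{proof}
We build a finite tree that does not depend on $\xi$. A \emph{node} consists of a cube $\gamma$, admissible values $\rho$ for the blocks of $\gamma$, and a nonempty rectangle $A\times B\subseteq R$ on which these blocks have the values $\rho$. The other coordinates are \emph{free}. The \emph{weight} $\omega$ of the node is the probability of $\rho$ under $\lambda_\xi$, which is the same for all $\xi\models\gamma$. We may assume $R\ne\emptyset$. The root has the empty cube, the rectangle $R$ and weight one. Nodes with $|\gamma|>h$ are \emph{abandoned}. Every other node is processed as follows.

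Call $A'\subseteq A$ \emph{dense} if, for every nonempty set $F$ of free coordinates of Alice, each value of $X_F$ is taken by at most a fraction $q^{-(4-1/4)|F|}$ of $A'$. Define dense subsets of $B$ in the same way, with the fraction $q^{-(3-1/4)|F|}$. While the remaining part of $A$ is nonempty and not dense, choose a violating set $F$ and value, and remove the elements with this value. This partitions $A$ into pieces $A_1,A_2,\dots$ and a remainder $A_0$ that is dense or empty. Do the same for $B$. Then $A\times B$ is the disjoint union of the \emph{core} $A_0\times B_0$ and the \emph{pieces} $A_j\times B$ and $A_0\times B_j$ with $j\ge1$.

Consider a piece and its set $F$. Extend $\gamma$ to a cube $\gamma'$ by adding, for each coordinate in $F$, one condition whose block contains it. Extend $\rho$ to admissible values $\rho'$ that agree with the piece on $F$. Each choice of $(\gamma',\rho')$ gives a child, whose rectangle is the part of the piece that agrees with $\rho'$, provided this part is nonempty. A block has at most one coordinate on each side, so $|\gamma'|=|\gamma|+|F|$.

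Now fix $\xi$, and call a node \emph{active} if $\xi$ satisfies its cube. For each piece of an active node, exactly one choice of $\gamma'$ holds in $\xi$. The corresponding children partition the piece, up to a set of $\lambda_\xi$-measure zero. Hence $\lambda_\xi(R)$ is the total measure of the cores of the active processed nodes and the rectangles of the active abandoned nodes. We estimate the two contributions in turn.

\medskip\noindent\emph{Cores.}
Consider a nonempty core of an active node. Let $\mu$ be the fraction of all values of the free coordinates that lie in the core. Given $\rho$, the density of $\lambda_\xi$ with respect to the uniform distribution is $\prod_\beta(1+\Delta_\beta)$. Here $\beta$ ranges over the free blocks of $\xi$ that have two coordinates, and each $\Delta_\beta$ is a function as in Lemma~\ref{lem:norm}. Therefore
\[
  \lambda_\xi(A_0\times B_0)=\omega\mu\sum_T\E_{X\in A_0,\,U\in B_0}\Bigl[\prod_{\beta\in T}\Delta_\beta\Bigr],
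\]
where $T$ ranges over the sets of such blocks. The term $T=\emptyset$ equals one. For $T\ne\emptyset$, let $\varphi$ and $\psi$ be the densities of the marginals of $X\in A_0$ and $U\in B_0$ on the coordinates of $T$. They have mean one and are at most $q^{|T|/4}$, so $\|\varphi\|_2,\|\psi\|_2\le q^{|T|/8}$. Operator norms multiply under tensor products, so the term for $T$ has absolute value at most $q^{-|T|/2}\|\varphi\|_2\|\psi\|_2\le q^{-|T|/4}$. Since $(1+q^{-1/4})^L-1\le2L^{-4}\le\eta$, the measure of the core lies between $(1-\eta)\omega\mu$ and $(1+\eta)\omega\mu$.

Define $g_\gamma$ as the sum of $\omega\mu$ over all processed nodes with cube $\gamma$, where $\mu=0$ for an empty core. This does not depend on $\xi$.

\medskip\noindent\emph{Abandoned nodes.}
Consider an active processed node and an integer $f\ge1$. Each $A_j$ with $|F|=f$ removes more than a fraction $q^{-(4-1/4)f}$ of what remains. As $|A|\le q^{4L}$, there are at most $(1+4L\ln q)\,q^{(4-1/4)f}$ such pieces. Under $\lambda_\xi$, the coordinates in $F$ are independent and uniform given $\rho$. So the active children of one such piece have total weight at most $\omega q^{-4f}$. The same holds for Bob, with $3$ in place of $4$. Thus the active children with $|\gamma'|=|\gamma|+f$ have total weight at most
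\[
  (2+7L\ln q)\,q^{-f/4}\,\omega\le\tfrac12\,q^{1/8-f/4}\,\omega,
\]
where we used $L\le q^{1/20}$ and $q\ge2^{200}$. Summing over all active children, with weights $\omega'$, gives
\[
  \sum\omega'q^{|\gamma'|/8}\le\omega q^{|\gamma|/8}\cdot\tfrac12\sum_{f\ge1}q^{(1-f)/8}\le\omega q^{|\gamma|/8}.
\]
By induction from the root, the sum of $\omega q^{|\gamma|/8}$ over the active abandoned nodes is at most one. Their total weight, and hence their total measure, is at most $q^{-h/8}\le q^{-2}q^{-10sw}\le\eta n^{-s}$.
\end{proof}

\section{Large separators from majority contests}\label{sec:separator}

In this section we finish the proof of Theorem~\ref{thm:separator}. We first choose who sees which variables. The same choice is used in Section~\ref{sec:gap}.

Let $\tau\ge2$ be an integer. A set $W\subseteq V$ \emph{exposes} a pair $\{i,j\}$ of players if $V_i\cap V_j\subseteq W$. A player is \emph{heavy} for $W$ if she belongs to at least $2\tau$ exposed pairs.

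\begin{lemma}\label{lem:visibility}
Let $k\ge2$, and let $w\ge200\tau\ln k$ be an even integer. There are a set $V$ of size $\tau w/2$ and pairwise intersecting subsets $V_1,\dots,V_k$ of size at most $w$ such that every $W\subseteq V$ with $|W|\le\tau w/8$ has fewer than $\tau$ heavy players.
\end{lemma}

\begin{proof}
Put each variable into each $V_i$ independently with probability $1/\tau$. By the Chernoff bound, $|V_i|>w$ has probability at most $e^{-w/6}$. Two given sets are disjoint with probability at most $e^{-w/(2\tau)}$.

Choose a set $Z$ of $\tau$ players and, for each $i\in Z$, a set $Z_i$ of $\tau$ players outside $Z$. There are at most $k^{2\tau^2}$ choices. For a fixed choice, each variable lies in
\begin{equation}\label{eq:union}
  \bigcup_{i\in Z}\bigcup_{j\in Z_i}(V_i\cap V_j)
\end{equation}
independently, with probability at least $(1-1/e)^2>0.39$. Indeed, it is seen by some $i\in Z$ with probability at least $1-1/e$, and then by some $j\in Z_i$ with conditional probability at least $1-1/e$. By Hoeffding's inequality, the set~\eqref{eq:union} has size at most $|V|/4=\tau w/8$ with probability at most $e^{-2(0.14)^2|V|}\le e^{-\tau w/52}$.

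Since $ke^{-w/6}+k^2e^{-w/(2\tau)}+k^{2\tau^2}e^{-\tau w/52}<1$, some outcome avoids all these events. Suppose that $W$ has a set $Z$ of $\tau$ heavy players. Each of them forms exposed pairs with at least $\tau$ players outside $Z$. So $W$ contains a set of the form~\eqref{eq:union}, and $|W|>\tau w/8$.
\end{proof}

In the next game, two players are compared first through the variables that they both see. A tie is broken by a contest that costs tokens.

\begin{proof}[Proof of Theorem~\ref{thm:separator}]
The upper bound was proved in the warm-up. The edgeless graph needs $n$ sets, one to separate each vertex from all the others. So we may assume that $k$ is large. Let $s$ be the largest integer such that $\tau:=800s$ satisfies $\tau+400s\tau<k$. Then $s=\Theta(\sqrt k)$. Put
\[
  m:=\lceil100\ln k\rceil,\qquad w:=2\tau m,\qquad h:=100sw=\tau w/8,
\]
and take $V,V_1,\dots,V_k$ from Lemma~\ref{lem:visibility}. Choose $\Sigma$ with $k<|\Sigma|\le2k$, and identify the players with distinct nonzero elements of $\Sigma$. There is one \emph{home} cell for each token, and there are $2m-1$ further cells for each pair of players. Player $i$ wins if
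\begin{enumerate}[(a)]
\item $y_v\in\{0,i\}$ for all $v\in V_i$, and
\item for every $j\ne i$ such that $y$ vanishes on $V_i\cap V_j$, her tokens occupy at least $m$ of the cells of $\{i,j\}$.
\end{enumerate}
If $i$ and $j$ both satisfy (a), then $y$ vanishes on $V_i\cap V_j$, so they cannot both satisfy (b). Hence this is a token game. We have $w=O(\sqrt k\log k)$ and $2^{10}\le L\le k^{O(1)}$, so~\eqref{eq:large} holds if $C_1$ is large enough.

Let $\xi_0$ be the configuration with $y=0$ and all tokens at home. Nobody wins in $\xi_0$. We claim that every cube $\gamma$ with $\xi_0\models\gamma$ and $|\gamma|\le h$ also holds in a configuration with a winner.

Let $W$ be the set of variables mentioned in $\gamma$. The \emph{load} of a player is the number of conditions in $\gamma$ that concern one of her tokens or a cell of one of her pairs. The loads sum to at most $2h$, so at most $2h/m=400s\tau$ players have load at least $m$. Fewer than $\tau$ players are heavy for $W$. Hence some player $i$ is not heavy and has load less than $m$.

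Change $y_v$ to $i$ for all $v\in V_i\setminus W$. Now (b) concerns only the exposed pairs containing $i$, of which there are at most $2\tau-1$. Each has at least $m$ cells not mentioned in $\gamma$. Player $i$ has at least $w-m=(2\tau-1)m$ tokens not mentioned in $\gamma$. Move $m$ of them to unmentioned cells of each of these pairs. Then $i$ wins and $\gamma$ still holds, which proves the claim.

Suppose that the graph $G$ of this game has a $k$-separator $\mathcal F$ with $|\mathcal F|\le n^s$. For $S\in\mathcal F$, let $R_S$ be the rectangle of all $(X,U)$ with $K_X\subseteq S$ and $I_U\cap S=\emptyset$. By Lemma~\ref{lem:graph}(ii), some $S$ has $\lambda_{\xi_0}(R_S)\ge(1-\eta)n^{-s}>\eta n^{-s}$. The function $g$ that Lemma~\ref{lem:lifting} gives for $R_S$ therefore has $g(\xi_0)>0$. By the claim, $g(\xi)>0$ for some $\xi$ with a winner. Then $\lambda_\xi(R_S)>0$, contradicting Lemma~\ref{lem:graph}(i).
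\end{proof}

\section{Integrality gaps from hidden winners}\label{sec:gap}

In Section~\ref{sec:separator} it was enough that a small cube cannot exclude a winner. Theorem~\ref{thm:main} needs more. We must be able to plant a winner without making the cube noticeably less likely.

We begin with a contest between two players. Part (iii) below says that the victory of one player cannot be detected from the whole position of her opponent together with a constant fraction of her own.

\begin{lemma}\label{lem:contest}
Let $m\ge400$ be a multiple of $8$. There are families $\mathcal A,\mathcal B$ of subsets of $[m]$, and distributions $\mathcal D_0,\mathcal D_1,\mathcal D_2$ on pairs $(S,S')$ of disjoint subsets of $[m]$, with the following properties.
\begin{enumerate}[(i)]
\item Every member of $\mathcal A$ intersects every member of $\mathcal B$.
\item Under $\mathcal D_0$ we have $S\notin\mathcal A$ and $S'\notin\mathcal B$. Under $\mathcal D_1$ we have $S\in\mathcal A$. Under $\mathcal D_2$ we have $S'\in\mathcal B$.
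\item Let $T\subseteq[m]$ with $|T|\le m/40$. Then $(S\cap T,S')$ has the same distribution under $\mathcal D_0$ and $\mathcal D_1$, and $(S,S'\cap T)$ has the same distribution under $\mathcal D_0$ and $\mathcal D_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d:=m/4$. Choose a subspace $C\subseteq\F_2^d$ of dimension $d/2$ and vectors $b,b'\in\F_2^d$ uniformly at random. A fixed vector lies in each of the four sets
\[
  C\setminus\{0\},\qquad C^\perp\setminus\{0\},\qquad b+C,\qquad b'+C^\perp
\]
with probability at most $2^{-d/2}$. At most $2^{0.47d}$ vectors have Hamming weight at most $d/10$, and $4\cdot2^{-0.03d}<1$. So we can fix $C,b,b'$ such that all vectors in these four sets have weight greater than $d/10$.

Identify $[m]$ with $[d]\times\F_2\times\F_2$. For $u,v,u',v'\in\F_2^d$, define
\[
  S(u,v):=\{(j,u_j,v_j):j\in[d]\},\qquad
  S'(u',v'):=\{(j,\beta,\beta'):\beta'\ne\beta u'_j+v'_j\}.
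\]
These two sets are disjoint if and only if
\begin{equation}\label{eq:ot}
  v_j+v'_j=u_ju'_j\qquad\text{for all }j\in[d].
\end{equation}
In that case $\sum_jv_j+\sum_jv'_j=\langle u,u'\rangle$. Hence (i) holds for
\[
  \mathcal A:=\Bigl\{S(u,v):u\in C,\ \sum_jv_j=0\Bigr\},\qquad
  \mathcal B:=\Bigl\{S'(u',v'):u'\in C^\perp,\ \sum_jv'_j=1\Bigr\}.
\]

Each of the three distributions outputs $(S(u,v),S'(u',v'))$. In $\mathcal D_0$, the tuple $(u,v,u',v')$ is uniform subject to $u\in b+C$, $u'\in b'+C^\perp$ and~\eqref{eq:ot}. In $\mathcal D_1$, draw $(u',v')$ as in $\mathcal D_0$, draw $u$ uniformly from
\[
  \Bigl\{u\in C:\langle u,u'\rangle=\sum_jv'_j\Bigr\},
\]
and let~\eqref{eq:ot} determine $v$. This set is nonempty because $u'\notin C^\perp$. In $\mathcal D_2$, draw $(u,v)$ as in $\mathcal D_0$, draw $u'\in C^\perp$ uniformly subject to $\langle u,u'\rangle=1+\sum_jv_j$, and let~\eqref{eq:ot} determine $v'$. This is possible because $u\notin C$. Property (ii) is immediate.

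For (iii), recall that a uniform element of a coset of a subspace is uniform on any $j$ coordinates if the dual subspace has no nonzero vector of weight at most $j$. Condition on $(u',v')$. Under $\mathcal D_0$, the vector $u$ is uniform on a coset of $C$, whose dual is $C^\perp$. Under $\mathcal D_1$, it is uniform on a coset of a subspace whose dual is $C^\perp\cup(b'+C^\perp)$. In both cases $u$ is uniform on any set of at most $d/10$ coordinates. By~\eqref{eq:ot}, the set $S\cap T$ is determined by $(u',v')$ and a fixed set of at most $|T|\le d/10$ coordinates of $u$. This proves the first statement. The second follows in the same way by conditioning on $(u,v)$, with the duals $C$ and $C\cup(b+C)$.
\end{proof}

\paragraph*{The game.}
Let $k\ge2$ and $s\ge1$. Put
\[
  \tau:=800s,\qquad r:=400\tau,\qquad m:=8r\lceil2\ln k\rceil,\qquad w:=mr,\qquad h:=100sw=\tau w/8.
\]
Take $V,V_1,\dots,V_k$ from Lemma~\ref{lem:visibility}, and let $E$ be the set of all pairs of players. Choose maps $\chi_e:[m]\to[r]$ for $e\in E$ such that
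\begin{equation}\label{eq:design}
  |\{a\in[m]:\chi_e(a)=\chi_{e'}(a)\}|\le2m/r\qquad\text{whenever }e\ne e'.
\end{equation}
Such maps exist, since by the Chernoff bound random maps fail with probability at most $k^4\exp(-m/(3r))<1$.

The tokens of player $i$ are the triples in $\{i\}\times[m]\times[r]$. The elements of $E\times[m]$ are called \emph{slots}. In a slot $(e,a)$, a player $i\in e$ uses the token
\[
  \theta(i,e,a):=(i,a,\chi_e(a)).
\]
Tokens and slots together are called \emph{names}. Let $\Gamma$ be a set with as many cells as there are names. We regard it as a subset of $\F_2^b$, where $b:=\lceil\log|\Gamma|\rceil$. A variable holds one element of $\F_2^b$ for each slot, so $\Sigma:=(\F_2^b)^{E\times[m]}$. For $e=\{i,j\}$, the \emph{pointer} of the slot $(e,a)$ is
\begin{equation}\label{eq:pointer}
  \phi(e,a):=\sum_{v\in V_i\cap V_j}y_v(e,a).
\end{equation}
Both players of $e$ can compute it. For $i\in e$, let
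\[
  S_{i,e}:=\{a\in[m]:z(\theta(i,e,a))=\phi(e,a)\}.
\]
Player $i$ wins if $S_{i,\{i,j\}}\in\mathcal A$ for all $j>i$ and $S_{i,\{i,j\}}\in\mathcal B$ for all $j<i$. This depends only on her view. Since $z$ is injective, the two sets belonging to a pair are disjoint. By Lemma~\ref{lem:contest}(i), there is at most one winner.

\paragraph*{Planting a winner.}
For $i\in\{0,1,\dots,k\}$, define a distribution $\mathcal P_i$ on configurations by the following experiment.
\begin{enumerate}
\item Independently for each $e\in E$, draw $(S_e,S'_e)$. Use $\mathcal D_1$ if $i=\min e$, use $\mathcal D_2$ if $i=\max e$, and use $\mathcal D_0$ if $i\notin e$.
\item Define the \emph{holder} $o(e,a)$ of a slot to be $\theta(\min e,e,a)$ if $a\in S_e$, to be $\theta(\max e,e,a)$ if $a\in S'_e$, and to be the slot $(e,a)$ itself otherwise.
\item Draw a uniformly random bijection $\iota$ from names to cells. Let $z$ be its restriction to the tokens.
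\item Draw $y$ uniformly subject to $\phi(e,a)=\iota(o(e,a))$ for all slots.
\end{enumerate}
Step~4 is possible because the sets $V_j$ intersect pairwise. By construction, $S_{\min e,e}=S_e$ and $S_{\max e,e}=S'_e$. So nobody wins under $\mathcal P_0$, and player $i$ always wins under $\mathcal P_i$ for $i\ge1$.

The next lemma shows that a cube of size $h$ can rule out, in effect, only
\[
  \kappa:=\tau+200h/m=\tau+20000sr=O(s^2)
\]
of the $k$ players.

\begin{lemma}\label{lem:hidden}
Every cube $\gamma$ with $|\gamma|\le h$ satisfies
\[
  \sum_{i=1}^k\mathcal P_i[\xi\models\gamma]\ge(k-\kappa)\,\mathcal P_0[\xi\models\gamma].
\]
\end{lemma}

\begin{proof}
A cell $c$ is empty exactly when $\iota^{-1}(c)$ is a slot. By specifying this slot for each emptiness condition, we partition the event $\xi\models\gamma$ into events of the form
\[
  \mathcal E=\{y|_W=\bar y,\ \iota|_N=\bar\iota\},
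\]
where $W$ is a set of at most $h$ variables and $N$ is a set of at most $h$ names. It suffices to show, for each such event, that $\mathcal P_i[\mathcal E]=\mathcal P_0[\mathcal E]$ for all but at most $\kappa$ players $i$.

Let $H\subseteq E$ be the set of pairs exposed by $W$. For $e\in H$, the values $\bar y$ determine pointers $\bar\phi(e,a)$ through~\eqref{eq:pointer}. Condition on Steps 1--3. The components of $y$ for different slots are then independent. For a slot with $e\notin H$, some summand in~\eqref{eq:pointer} lies outside $W$, so the restriction of this component to $W$ is uniform. For a slot with $e\in H$, the restriction is uniform subject to having the prescribed sum. It follows that
\begin{equation}\label{eq:event}
  \mathcal P_i[\mathcal E]=c_W\,\E_{\mathcal P_i}[\Psi(o)],
\end{equation}
where $c_W$ depends only on $W$, and
\[
  \Psi(o):=\Pr_\iota\bigl[\iota|_N=\bar\iota\text{ and }\iota(o(e,a))=\bar\phi(e,a)\text{ for all }e\in H,\ a\in[m]\bigr].
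\]

The \emph{load} of a player is the number of names in $N$ that are her tokens or slots of her pairs. The loads sum to at most $2h$. By Lemma~\ref{lem:visibility}, all but at most $\kappa$ players are not heavy for $W$ and have load at most $m/100$. Fix such a player $i$. For $e\in H$ with $i\in e$, let $T_e$ be the set of all $a\in[m]$ such that
\begin{itemize}
\item $\theta(i,e,a)\in N$ or $(e,a)\in N$, or
\item $\chi_e(a)=\chi_{e'}(a)$ for some $e'\in H\setminus\{e\}$ with $i\in e'$.
\end{itemize}
The set $T_e$ depends only on $\mathcal E$, $i$ and $e$. By~\eqref{eq:design},
\[
  |T_e|\le\frac m{100}+2\tau\cdot\frac{2m}r=\frac m{50}.
\]

Let $a\notin T_e$. Neither of the names $\theta(i,e,a)$ and $(e,a)$ lies in $N$, and neither can be the holder of another slot in $H\times[m]$. Composing $\iota$ with the transposition of these two names preserves its distribution. So $\Psi(o)$ does not change when $o(e,a)$ is switched from one of them to the other.

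Such a switch adds $a$ to the set of player $i$ in the pair $e$, or removes it, and leaves her opponent's set unchanged. Therefore $\Psi(o)$ depends on the outcome for $e$ only through $(S_e\cap T_e,S'_e)$ if $i=\min e$, and only through $(S_e,S'_e\cap T_e)$ if $i=\max e$. By Lemma~\ref{lem:contest}(iii), these data have the same distribution under $\mathcal P_i$ and $\mathcal P_0$. Pairs outside $H$ do not affect $\Psi$, and pairs that avoid $i$ are drawn from $\mathcal D_0$ in both experiments. Since different pairs are independent, \eqref{eq:event} gives $\mathcal P_i[\mathcal E]=\mathcal P_0[\mathcal E]$.
\end{proof}

We can now prove our main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that
\[
  \alpha:=\sup\{x(K):x\in Q,\ K\text{ a clique}\}\ge\frac k{\kappa+1},
\]
which suffices because $\kappa=O(s^2)$. Every relaxation has $\alpha\ge1$, so we may assume that $k>\kappa+1$. Then $s\le\sqrt k$, and the game above has
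\[
  w=O(k\log k),\qquad2^{10}\le L\le k^{O(1)},\qquad\log|\Sigma|=O(k^{5/2}\log^2k).
\]
Thus~\eqref{eq:large} holds if $C_0$ is large enough. Let $G$ be the graph of the game, and let $Q$ be a polyhedral relaxation with $\xc(Q)\le n^s$. We may assume that $\alpha$ is finite.

For $0\le i\le k$, let $\lambda_i$ be the distribution of $(X,U)$ obtained by drawing $\xi\sim\mathcal P_i$ and then $(X,U)\sim\lambda_\xi$. Let $R$ be a rectangle, and take $g$ from Lemma~\ref{lem:lifting}. Lemma~\ref{lem:hidden} gives $\sum_{i\ge1}\E_{\mathcal P_i}[g]\ge(k-\kappa)\E_{\mathcal P_0}[g]$. As $(1-\eta)/(1+\eta)\ge1-2\eta$, we obtain
\begin{equation}\label{eq:rectangle}
  \sum_{i=1}^k\lambda_i(R)\ge(1-2\eta)(k-\kappa)\bigl(\lambda_0(R)-\eta n^{-s}\bigr).
\end{equation}

Define a matrix $M$ by $M(X,U):=\alpha-|K_X\cap I_U|$ if $K_X$ is a clique, and $M(X,U):=0$ otherwise. We use the standard factorization argument~\cite{Yan91,BFPSt15}. Write $Q$ as the image of a slice of $\R^{\xc(Q)}_{\ge0}$. By linear programming duality, for each clique $K$ the function $\alpha-x(K)$ agrees on this slice with a nonnegative combination of the coordinates and the constant one. Evaluate it at a preimage of the incidence vector of each $I_U$. This expresses $M$ as a sum of at most $n^s+1$ nonnegative matrices of rank one.

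Each of these matrices has entries at most $\alpha$, so it can be written as $\alpha\,f(X)f'(U)$ with $f$ and $f'$ taking values in $[0,1]$. Rounding $f$ and $f'$ at independent uniform thresholds shows that it is $\alpha$ times a convex combination of indicator matrices of rectangles. Summing~\eqref{eq:rectangle} accordingly gives
\[
  \sum_{i=1}^k\E_{\lambda_i}[M]\ge(1-2\eta)(k-\kappa)\bigl(\E_{\lambda_0}[M]-2\eta\alpha\bigr).
\]
By Lemma~\ref{lem:graph}, we have $\E_{\lambda_i}[M]\le\alpha-1$ for $i\ge1$, and $\E_{\lambda_0}[M]\ge(1-\eta)\alpha$. Since $5\eta k\le1$,
\[
  k(\alpha-1)\ge(1-5\eta)(k-\kappa)\,\alpha\ge(k-\kappa-1)\,\alpha.
\]
Hence $\alpha\ge k/(\kappa+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gomory}]
Let $k:=2^t$, and let $s$ be the largest integer with $c_0k/s^2>\alpha$. Then $s\ge1$ and $2s\ge\sqrt{c_02^t/\alpha}$. Take the graph from Theorem~\ref{thm:main}. Its cliques have at most $k$ vertices. By~\eqref{eq:rank}, every $\alpha$-approximation $Q$ of $P^{(t)}$ satisfies $x(K)\le\alpha$ for all cliques $K$. If $Q$ is polyhedral, Theorem~\ref{thm:main} gives $\xc(Q)>n^s$.
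\end{proof}

\end{document}
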